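# Local Community Detection in General Graphs: Cheeger's Guarantee with Linearly Many Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A local algorithm searches for a community, that is, a set of low conductance, by exploring a graph from a single seed node. Suppose the seed lies in a set of volume at most $\gamma$ and conductance at most $\phi$. On general graphs, the known algorithms either lose a logarithmic factor in the conductance, which leaves no guarantee for constant $\phi$, or multiply their cost by $\gamma^{\epsilon}$.

We show that both losses can be avoided. Our results hold in every graph, with constant probability, for seeds that make up at least half of the volume of the set. First, $O(\gamma/\phi^2)$ adjacency-list probes suffice to find a set of volume $O(\gamma)$ and conductance $O(\sqrt\phi)$. This algorithm uses superpolynomial local computation, and it runs in the CONGEST model with $\tilde O(\gamma/\phi^4)$ messages. Second, for every fixed $\epsilon>0$, a set $T$ of volume $\mu(T)=O(\gamma^{1+\epsilon})$ and conductance $O(\sqrt{\phi/\epsilon})$ can be found in time $\tilde O((\mu(T)+\gamma^\epsilon)/\phi^2)$. For constant $\phi$, this is nearly linear in the output whenever $\mu(T)\ge\gamma^\epsilon$.

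Both results rest on a procedure that turns a very sparse random sample of a community into an explicit community of comparable volume.

## I. Introduction

A community in a network is often modelled as a set of low *conductance*: only a small fraction of the edges at its nodes leave it. In a very large network, one would like to find such a set from a single seed node, at a cost that depends on the size of the set and not on the size of the network.

Random walks are the standard tool. Fathi, Molla and Pandurangan [8] gave a distributed algorithm, CDRW, that follows a walk from the seed until it mixes locally [16]. They analyze it in the planted partition model, under a condition which says that blocks of size $s$ have conductance $o(1/\log s)$. They leave other graph models as future work.

The logarithm has a simple cause. In a sparse graph a walk needs roughly logarithmic time to spread over a community, and it leaks probability in every step. If the conductance is a constant, almost all of the probability has left by then.

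The same obstacle appears in general graphs. Suppose the seed lies in a set of volume at most $\gamma$ and conductance at most $\phi$. The nearly linear time algorithms that follow Spielman and Teng [21] return conductance $O(\sqrt{\phi\log\gamma})$ [1], [2]. Cheeger's inequality, which uses the whole graph, gives $O(\sqrt\phi)$. Oveis Gharan and Trevisan [18] describe it as a long-standing open problem to approach Cheeger's guarantee locally in nearly linear time. They obtain conductance $O(\sqrt{\phi/\epsilon})$ with slightly superlinear work, about $\gamma^\epsilon$ per unit of output volume. This paper asks whether that factor is needed.

### A. Our Contributions

We give an algorithm called *CDSP (Community Detection by Spreading and Pruning)*, in two versions. Let $S$ be any set of volume at most $\gamma$ and conductance at most $\phi$ in any graph. The algorithm receives $\gamma$, $\phi$ and a seed. Each version succeeds with probability at least $2/3$ for seeds making up at least half of the volume of $S$. In the table, $T$ is the output, $\mu(T)$ is its volume, and $\epsilon$ is a fixed constant.

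| Algorithm | Conductance | Volume | Cost |
|---|---|---|---|
| PageRank [1] | $O(\sqrt{\phi\log\gamma})$ | $O(\gamma)$ | $\tilde O(\mu(T)/\phi)$ time |
| Evolving sets [18] | $O(\sqrt{\phi/\epsilon})$ | $O(\gamma^{1+\epsilon})$ | $\tilde O(\mu(T)\,\gamma^\epsilon/\sqrt\phi)$ time |
| Theorem 8 | $O(\sqrt{\phi/\epsilon})$ | $O(\gamma^{1+\epsilon})$ | $\tilde O((\mu(T)+\gamma^\epsilon)/\phi^2)$ time |
| Theorem 10 | $O(\sqrt\phi)$ | $O(\gamma)$ | $O(\gamma/\phi^2)$ probes |

Theorem 8 turns the multiplicative overhead $\gamma^\epsilon$ into an additive one. To our knowledge it is the first local Cheeger guarantee on general graphs whose running time, for constant $\phi$, is nearly linear in the larger of the target and the output.

Theorem 10 applies when local computation is free, as is customary in distributed computing. There the logarithm and both factors of $\gamma^\epsilon$ disappear together. For small constant $\phi$, its probe count is optimal up to a constant factor. To see this, take a disjoint union of many bounded-degree expanders of volume $\gamma$, with random IDs. A set of small conductance must contain half of some component, and a probe reveals only one ID.

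The results have the following limits.

- Theorem 10 uses superpolynomial computation. The same guarantees in polynomial time would contradict the small-set expansion hypothesis [20] (see [5], [18]).
- Theorem 8 is not nearly linear in the output when $\mu(T)$ is much smaller than $\gamma^\epsilon$.
- As in [18], the output need not overlap $S$.
- Our dependence on $\phi$ is worse than in earlier work, and our constants are very large.
- In the CONGEST model we optimize messages and not rounds.

### B. Model, Definitions, and Preliminaries

*1) Graph Model.* The graph $G=(V,E)$ is finite, undirected and unweighted, with no isolated nodes. The volume of $T\subseteq V$ is $\mu(T)=\sum_{u\in T}d(u)$, where $d(u)$ is the degree. Its conductance is $\phi(T)=|E(T,V\setminus T)|/\mu(T)$. This is the usual definition when $\mu(T)\le|E|$, which is the case of interest.

*2) Computing Models.* In the **probe model**, the algorithm initially knows only the seed $v$. A probe returns the degree, or the $i$-th neighbor, of a known node. Running time is measured with unit-cost arithmetic. In our bounds, $\tilde O$ hides factors polylogarithmic in $\gamma/\phi$.

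In the **CONGEST model**, $G$ is also the communication network. Nodes know the IDs of their neighbors, exchange messages of $O(\log|V|)$ bits in synchronous rounds, and compute locally for free.

### C. Random Walk Preliminaries and Filters

**Ports.** A *port* is a pair $(u,i)$ with $1\le i\le d(u)$. We identify a set of nodes with its set of ports, so its volume is its number of ports. All functions below are defined on ports. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $f(A)=\sum_{x\in A}f(x)$, $\mathbf 1_x$ for the point mass at $x$, and $z_+=\max(z,0)$.

A *step* of the lazy walk stays at the current node with probability $1/2$ and otherwise goes to a random neighbor. It then picks a uniform port of the node reached. A step costs $O(1)$ probes. Its matrix is $P=\Pi\frac{I+X}{2}\Pi$, where $\Pi$ averages over the ports of each node and $X$ swaps the two ports of each edge. So $P$ is symmetric, stochastic and positive semidefinite. If $f$ is constant on the ports of each node, then
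$$\mathcal E(f):=\langle f,(I-P)f\rangle=\tfrac12\sum_{uu'\in E}(f(u)-f(u'))^2 .$$

**Truncated walks.** For $f\ge0$ and $\xi>0$, define
$$f_0=(\Pi f-\xi)_+,\qquad f_{i+1}=(Pf_i-\xi)_+ .\tag{1}$$
Each $f_i$ is constant on nodes and has support of volume at most $\|f\|_1/\xi$. So one iteration costs $O(\|f\|_1/\xi)$ probes.

**Samples.** A *Poisson sample of intensity $f$* is a multiset $Z$ of ports with independent multiplicities $Z(x)\sim\mathrm{Poi}(f(x))$. For every matrix $A$,
$$\mathbb E\|A(Z-f)\|^2=\sum_x f(x)\|A\mathbf 1_x\|^2 .\tag{2}$$

**Filters.** Let $\beta=10^{-5}$ and $\beta_k=\beta+k^{-1/4}$. Define the polynomial
$$F_k(z)=\Pr[\mathrm{Bin}(k,1-z)\le\beta_kk]=\sum_{i\le\beta_kk}\binom ki(1-z)^iz^{k-i}.$$
The following hold for $z\in[0,1]$ and all sufficiently large powers of two $k$.

- **(F1)** $0\le F_k(z)\le1$ and $F_k(z)\ge1-(1-z)/\beta$.
- **(F2)** $F_{k/2}(z)\ge F_k(z)-1/k$.
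- **(F3)** $F_k(z)=z^{k/2}R_k(z)$, where $R_k(z)=\sum_{i=k/4}^{k/2}a_iz^i$ and $B_k:=\sum_i|a_i|\le e^{k/1000}$.

Property (F1) is Markov's inequality. For (F2), compare $1-z$ with the midpoint of $\beta_k$ and $\beta_{k/2}$. By Hoeffding's inequality, $F_{k/2}(z)\ge1-e^{-\Omega(\sqrt k)}$ if $1-z$ is below the midpoint, and $F_k(z)\le e^{-\Omega(\sqrt k)}$ otherwise. For (F3), we have $\beta_k\le2\beta$, so
$$B_k\le\sum_{i\le2\beta k}\binom ki2^i\le(e/\beta)^{2\beta k}\le e^{k/1000}.$$

## II. Related Works

Local partitioning was introduced by Spielman and Teng [21], building on the mixing analysis of Lovász and Simonovits [14]. It was improved using PageRank [1] and evolving sets [2]. Cui, Wei and Yang [6] recently accelerated the PageRank approach.

The closest results to ours are those of Oveis Gharan and Trevisan [18] and of Kwok and Lau [13]. Both remove the logarithm at the price of a factor $\gamma^{\Theta(\epsilon)}$ in the volume and in the work. Chan, Kwok and Lau [5] give examples on which random walks and evolving sets cannot avoid a loss in volume. Theorem 10 gets past these examples by searching over subsets of a sample.

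Better guarantees are known when the target is well connected internally [17], [23] or is drawn from a random model [8], [11]. We assume neither. Clustering oracles [9], [19] use walk statistics to answer membership queries in graphs that consist of expanders.

We use several known ideas.

- The link between a large return probability and a small sparse cut appears in Arora, Barak and Steurer [3]. Lemma 1 combines it with the truncation of [21].
- Lemma 2 is a variant of the escape bound of [18], and Lemma 3 is a potential argument in the style of [14].
- The estimator in Lemma 7 is the bidirectional estimator of Banerjee and Lofgren [4].
- Our way of sampling tests is the coverage method of Karp, Luby and Madras [12].
- Thresholding increases a positive semidefinite quadratic form. This fact underlies threshold dynamics [7], [15] and the truncated power method [22].
- Enumerating the subsets of a sample is familiar from property testing [10].

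The new ingredient is the densification procedure of Lemmas 4–6. It runs threshold dynamics on samples of increasing density, with filters of decreasing degree.

## III. Algorithm for Community Detection

**Outline of the Algorithm.** The algorithm first looks for a nearby port from which the walk spreads slowly. Such a port immediately gives a small set of low conductance. If the search fails, we may assume that walks spread quickly from almost every port we can reach.

Some level set of the walk from the seed is still a good community, of volume $N$ say. It may carry only a $\gamma^{-\Theta(\epsilon)}$ fraction of the walk, so we cannot afford to list it. We can afford a random sample of it with a polynomially small density $\rho$.

We then raise the density from $\rho$ to $\sqrt\rho$ repeatedly. Each stage *spreads* the sample by walks of length $O(\log(1/\rho))$. It then *prunes*, keeping the ports whose own walks return to the spread sample most strongly. The return statistic uses the filter $F_k$, which is close to $1$ on slowly decaying eigenvectors and so compensates for the leaked probability. A stage uses only $\rho^{\Omega(1)}N$ walks, so the costs sum to $O(N)$ walks. Once the density is a constant, a sweep produces the output.

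**Algorithm in Detail.** Fix $\epsilon\in(0,1]$ and set
$$\delta=\frac{\epsilon}{4000},\qquad H=\Big\lceil\frac{2^{12}\ln\gamma}{\beta}\Big\rceil,\qquad \tau=\Big\lfloor\frac{\delta\ln\gamma}{2\phi H}\Big\rfloor,\qquad \theta_0=\tfrac12\gamma^{-1-\delta}.$$
Let $K$ be the power of two in $[500\,\delta\ln\gamma,\ 1000\,\delta\ln\gamma)$. Let $k_0$ be a sufficiently large absolute constant that is a power of two.

By increasing $\gamma$ if necessary, we assume that it exceeds a large constant depending on $\epsilon$. If $\tau=0$, then $\phi=\Omega(\epsilon)$ and $\{v\}$ is a valid answer. So assume $\tau\ge1$, in which case $\tau=\Theta(\epsilon/\phi)$.

A *move* consists of $\tau$ steps and has matrix $M=P^\tau$. We write $F_k$ and $R_k$ also for the matrices $F_k(M)$ and $R_k(M)$. Let $p_0$ be uniform on the ports of $v$, and let $p_t=M^tp_0$. Let $\chi(z)=\min(1,(z-1)_+)$.

A *guess* is a triple $(t,\theta,N)$ in which $0\le t<H$ is an integer, $\theta\le1$ and $N$ are powers of two, and
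$$e^{K/4}\le N\le4\gamma^{1+\delta},\qquad \theta N\ge\gamma^{-4\delta}.$$
There are $O(\log^2\gamma)$ guesses for each $N$.

A stage has a *level* $k$, which is a power of two. Its parameters are
$$\rho_k=e^{-k/4},\qquad \nu=e^{-k/100},\qquad w=\lceil e^{k/50}\rceil,\qquad B=B_k .$$
A *$k$-sample of $g$* is a Poisson sample of intensity $\rho_kg$. The stage uses four operations.

*Spreading.* Every point of the current sample $Z$ starts $\mathrm{Poi}(\nu/\rho_k)$ walks of $k/2$ moves. Let $Y$ be the multiset of their endpoints. Given $Z$, it is a Poisson sample of intensity $\nu M^{k/2}Z/\rho_k$.

*Testing.* A *signed walk* picks $i$ with probability $|a_i|/B$, makes $i$ moves, and has weight $B\,\mathrm{sign}(a_i)$. Its transition matrix $Q=\sum_i|a_i|M^i/B$ is symmetric and stochastic. A *test at $x$* consists of $w$ independent signed walks from $x$. Its *score* $h(x)$ is the average, over these walks, of the weight times $Y(\text{endpoint})/\nu$. Thus $\mathbb E[h\mid Y]=R_kY/\nu$. A test is *live* if one of its walks ends in $Y$. Every test with a nonzero score is live.

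*Drawing a batch.* Imagine that every port of the graph runs $\mathrm{Poi}(\rho_{k/2})$ tests. A *batch* is the collection of the live ones. We generate it locally by repeating the following $\mathrm{Poi}(\rho_{k/2}\,w\,|\mathrm{supp}\,Y|)$ times.

1. Pick $y\in\mathrm{supp}\,Y$ and $l\in\{1,\dots,w\}$ uniformly.
2. Run a signed walk from $y$, and let $x$ be its endpoint.
3. Use its reversal as the $l$-th walk of a test at $x$, and run the other $w-1$ walks afresh.
4. Discard the test if one of its first $l-1$ walks ends in $Y$.

Each $M^i$ is symmetric, and each live test has a unique first walk that ends in $Y$. So this procedure has exactly the law of a batch.

*Pruning.* Order tests by score, breaking ties by independent uniform tags. Draw one batch, and let the *cut-off* be its $\lceil(1+1/k)\rho_{k/2}N\rceil$-th largest test of positive score. A test *passes* if it lies above the cut-off. If the batch has too few positive scores, then every test of positive score passes. Draw a second batch. The new sample consists of the ports of its passing tests.

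The subroutine ROUND is given in Lemma 1, and START in Lemma 7. The version of CDSP that minimizes probes replaces step 2 below, as described in Lemma 9.

> **Algorithm 1: CDSP**
>
> 1. For each $i\le H+2K$, draw $\lceil3e^{2K}\rceil$ ports from $p_i$. For each such port $x$ and each $1\le j\le K$, run ROUND$(\mathbf 1_x,1,j\tau,e^{-j})$. Return the first set found.
> 2. For each guess $(t,\theta,N)$, in increasing order of $N$, run DENSIFY$(\text{START}(t,\theta,N),K,N)$. Return the first set found.
>
> **DENSIFY$(Z,k,N)$**
>
> 1. While $k>k_0$: spread $Z$, prune to get a new $Z$, set $N\leftarrow(1+3/k)N$, and then set $k\leftarrow k/2$.
> 2. Return ROUND$(\min(Z,2)/2,\ N,\ k_0\tau/2,\ 2e^{-k_0})$.

A subroutine is aborted if it exceeds the cost bound stated for it below.

### A. Analysis

We first prove three facts about walks. We then analyze densification, and finally the two ways of obtaining the first sample.

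**Lemma 1.** *Let $N\ge1$, $t\ge1$ and $0<\alpha\le1$. Let $f$ be given as a list of $O(N)$ nonzero values, with $0\le f\le1$ and $\|f\|_1\le N$. There is a procedure* ROUND$(f,N,t,\alpha)$ *that makes $O(t^2N/\alpha)$ probes, in time larger by a logarithmic factor, and either fails or returns a set $T$ with*
$$\alpha N/4\le\mu(T)\le8N/\alpha,\qquad \phi(T)\le6\sqrt{\ln(2/\alpha)/t}.$$
*It does not fail if $\|P^tf\|^2\ge\alpha N$.*

*Proof.* Compute (1) for $t$ steps with $\xi=\alpha/(8(t+1))$. Sweep the level sets of every $f_i$, and return one that meets the stated bounds if there is one.

Suppose $\|P^tf\|^2\ge\alpha N$. We have $f_t\ge P^tf-\alpha/8$, and $(z-c)_+^2\ge z^2-2cz$ for $z,c\ge0$. Hence $\|f_t\|^2\ge3\alpha N/4$. Also $\|f_0\|^2\le N$ and
$$\|f_{i+1}\|^2\le\langle f_i,Pf_i\rangle=\|f_i\|^2-\mathcal E(f_i).$$
So some $i<t$ has $\mathcal E(f_i)\le\frac{\ln(2/\alpha)}{t}\|f_i\|^2$, and $\|f_i\|^2\ge3\alpha N/4$.

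Put $b=(f_i-\alpha/8)_+$ and $T_z=\{b^2>z\}$ for $0<z<1$. Then $\mu(T_z)\le8N/\alpha$ and $\mathcal E(b)\le\mathcal E(f_i)$. Moreover
$$\int_0^1\mu(T_z)\,dz=\|b\|^2\ge\|f_i\|^2-\alpha N/4 .$$
The levels with $\mu(T_z)\ge\alpha N/4$ therefore contribute at least $\|f_i\|^2-\alpha N/2\ge\|f_i\|^2/3$ to this integral. By Cauchy–Schwarz,
$$\int_0^1|E(T_z,V\setminus T_z)|\,dz=\sum_{uu'\in E}|b(u)^2-b(u')^2|\le2\sqrt{\mathcal E(b)}\,\|b\|\le2\sqrt{\tfrac{\ln(2/\alpha)}{t}}\,\|f_i\|^2 .$$
So one of those levels has the required conductance. ∎

In particular, every set returned by Algorithm 1 has conductance at most $9/\sqrt\tau=O(\sqrt{\phi/\epsilon})$.

From now on, fix $S$ with $\mu(S)\le\gamma$ and $\phi(S)\le\phi$. Call $v\in S$ *typical* if the walk from $v$ stays inside $S$ for $\tau H$ steps with probability at least $\gamma^{-\delta}$.

**Lemma 2.** *The typical nodes have volume at least $\mu(S)/2$.*

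*Proof.* Let $e(u)$ be the fraction of the edges at $u$ that leave $S$. Consider the walk $u_0,u_1,\dots$ on $S$ that stays put whenever the lazy walk would leave $S$. The degree-proportional distribution on $S$ is stationary for it.

Its holding probability at $u$ is $1+e(u)$ times that of the lazy walk, and its other transitions are the same. So a trajectory inside $S$ is at least $\exp(-\sum_ie(u_i))$ times as likely under the lazy walk as under this one. By Jensen's inequality, the lazy walk from $v$ stays in $S$ with probability at least $\exp(-\mathbb E_v\sum_{i<\tau H}e(u_i))$.

By stationarity, the degree-weighted average of this expectation over $v\in S$ is $\tau H\phi(S)$. By Markov's inequality, it is at most $2\tau H\phi\le\delta\ln\gamma$ on half of the volume. ∎

The next lemma finds a smoothed level set that a move hardly changes and that carries a noticeable part of the walk. Write $\mathcal D(g)=\langle g,(I-M)g\rangle$.

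**Lemma 3.** *Let $q_0,\dots,q_H\ge0$ satisfy $\|q_0\|_1\le1$, $q_{t+1}\le Mq_t$ and $q_H(S)\ge\gamma^{-\delta}/2$. Then there are $t<H$ and powers of two $\theta\le1$ and $N$ such that $g=\chi(q_t/\theta)$ satisfies*
$$N/2<|\{q_t>\theta/2\}|\le N,\qquad \theta N\ge\gamma^{-4\delta},\qquad \langle g,F_Kg\rangle\ge3\cdot2^{-12}N .$$

*Proof.* Let $\theta$ range over $1,\frac12,\frac14,\dots$, and put $\psi_\theta(z)=\theta^{-1}\int_0^z\chi(y/\theta)\,dy$. Define
$$\Psi_t=\sum_\theta\theta^{1+\delta}\sum_x\psi_\theta(q_t(x)),\qquad A_t=\sum_xq_t(x)^{1+\delta},\qquad g_\theta=\chi(q_t/\theta).$$
For every $z\in(0,1]$, some $\theta$ lies in $(z/4,z/2]$. Using this and summing a geometric series gives
$$\sum_\theta\theta^{1+\delta}\|g_\theta\|^2\ge A_t/16,\qquad \sum_\theta\theta^{1+\delta}|\{q_t>\theta/2\}|\le8A_t .\tag{3}$$
Since $\frac12\chi(z/\theta)^2\le\psi_\theta(z)\le(z/\theta)\mathbf 1[z>\theta]$, we also have $A_t/32\le\Psi_t\le2A_t/\delta$.

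The function $\psi_\theta$ is convex and nondecreasing, and its derivative is $\theta^{-2}$-Lipschitz. Hence
$$\psi_\theta(z)\ge\psi_\theta(m)+\psi_\theta'(m)(z-m)+\tfrac12\big(\chi(z/\theta)-\chi(m/\theta)\big)^2 .$$
Take $m=(Mq_t)(x)$ and $z=q_t(y)$, and average over $y\sim M(x,\cdot)$. The linear term vanishes, and the last term becomes at least half the variance of $g_\theta(y)$. Summed over $x$, these variances equal $\|g_\theta\|^2-\|Mg_\theta\|^2\ge\mathcal D(g_\theta)$. Therefore
$$\Psi_t-\Psi_{t+1}\ge\tfrac12\sum_\theta\theta^{1+\delta}\mathcal D(g_\theta).\tag{4}$$

By Hölder's inequality, $A_H\ge q_H(S)^{1+\delta}\gamma^{-\delta}\ge\gamma^{-3\delta}/4$. Also $A_0\le1$, so $\Psi_H\ge\gamma^{-4\delta}\Psi_0$. Thus some $t<H$ satisfies
$$\Psi_t-\Psi_{t+1}\le\frac{4\delta\ln\gamma}{H}\Psi_t\le\frac{8\ln\gamma}{H}A_t .$$
Fix this $t$, and note that $A_t\ge\delta\Psi_H/2\ge\delta\gamma^{-3\delta}/256$.

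Each of the following three classes of $\theta$ contributes at most $A_t/64$ to the first sum in (3).

- Those with $\mathcal D(g_\theta)>\frac\beta4\|g_\theta\|^2$, by (4) and the choice of $H$.
- Those with $|\{q_t>\theta/2\}|>512\|g_\theta\|^2$, by the second bound in (3).
- Those with $\theta\|g_\theta\|^2<\gamma^{-4\delta}$, because they contribute at most $2\gamma^{-4\delta}/\delta$.

So some $\theta$ is in none of the classes. Round $|\{q_t>\theta/2\}|$ up to a power of two $N$. Then $N\ge\|g_\theta\|^2\ge N/1024$, and (F1) gives $\langle g_\theta,F_Kg_\theta\rangle\ge\frac34\|g_\theta\|^2$. ∎

**Densification.** Call a port $x$ *slow* if $\|M^j\mathbf 1_x\|^2\ge e^{-j}$ for some $1\le j\le K$. Let $L$ be the set of slow ports. The algorithm maintains a sample of a function of the following kind.

**Definition 1.** A function $g$ is *$(k,N,\sigma)$-good* if

- (i) $0\le g\le1$ and $\|g\|_1\le N$;
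- (ii) $\langle g,F_kg\rangle\ge\sigma N$;
- (iii) $\sum_{i=0}^{2k}(M^ig)(L)\le e^{-k}N$.

In Lemmas 4 and 5, we assume that $k_0\le k\le K$, that $\sigma\ge2^{-44}$, that $g$ is $(k,N,\sigma)$-good, and that $Z$ is a $k$-sample of $g$. Let $Y$ be obtained by spreading $Z$. The total error of the scores is
$$\Delta=\sum_x\mathbb E\big[(h(x)-F_kg(x))^2\mid Y\big].$$

**Lemma 4.**

*(a) We have $\|M^{k/2}g\|\ge\sigma\sqrt N/B$, $\ N\ge e^{k/4}$, and $\mathbb E\|M^{k/2}(Z/\rho_k-g)\|^2\le2e^{-k/4}N$.*

*(b) We have $\mathbb E\Delta=O(e^{-k/125}N)$.*

*(c) Fix $Y$ and a number $c$. Take any rule under which passing tests have score at least $c$ and failing tests have score at most $c$. Let $g'(x)$ be the probability that a test at $x$ passes. Then*
$$\langle g',F_{k/2}g'\rangle\ge\langle g,F_kg\rangle+2c(\|g'\|_1-\|g\|_1)-2\sqrt{\Delta(\|g'\|_1+\|g\|_1)}-\|g'\|_1/k .$$

*Proof.* Separating the slow ports from the others and using (iii) gives
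$$\sum_x(M^ig)(x)\,\|M^j\mathbf 1_x\|^2\le2e^{-j}N\qquad(0\le i\le2k,\ 1\le j\le k).\tag{5}$$

(a) By (ii) and (F3), $\sigma N\le\sqrt N\,B\,\|M^{k/2}g\|$, which is the first claim. The same separation gives
$$\|M^{k/2}g\|\le\sum_xg(x)\|M^{k/2}\mathbf 1_x\|\le2e^{-k/4}N .$$
Together these yield $\sqrt N\ge\sigma e^{k/4}/(2B)\ge e^{k/8}$. The third claim follows from (2) and (5).

(b) Write $\hat g=Z/\rho_k$ and $\hat y=Y/\nu$. Then
$$h-F_kg=(h-R_k\hat y)+R_k(\hat y-M^{k/2}\hat g)+R_kM^{k/2}(\hat g-g).$$
We bound the expected squared norm of each term.

The third is at most $2B^2e^{-k/4}N$, by (a).

For the second, note that $\|R_k\mathbf 1_x\|\le B\|M^{k/4}\mathbf 1_x\|$. By (2) and (5), it is at most $2B^2e^{-k/4}N/\nu$.

Given $Y$, the first is a sum of variances, and it is at most $(B^2/w)\sum_xQ(\hat y^2)(x)=(B^2/w)\|\hat y\|^2$. By (2) and (a),
$$\mathbb E\|\hat y\|^2\le N/\nu+N+2e^{-k/4}N\le3N/\nu .$$
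So the first term contributes at most $3B^2N/(w\nu)\le3e^{-k/125}N$, which dominates the other two.

(c) Let $J(x)$ indicate that a test at $x$ passes. Since $0\le g\le1$, we always have $(h(x)-c)(J(x)-g(x))\ge0$. Take expectations, sum over $x$, and replace $h$ by $F_kg$ using Cauchy–Schwarz. As $\mathbb E(J-g)^2\le g'+g$, this gives
$$\langle g'-g,F_kg\rangle\ge c(\|g'\|_1-\|g\|_1)-\sqrt{\Delta(\|g'\|_1+\|g\|_1)} .$$
The matrix $F_k$ is positive semidefinite by (F1), so $\langle g',F_kg'\rangle\ge\langle g,F_kg\rangle+2\langle g'-g,F_kg\rangle$. Finally, by (F2), replacing $F_k$ by $F_{k/2}$ costs at most $\|g'\|^2/k\le\|g'\|_1/k$. ∎

**Lemma 5.** *Let $k>k_0$. Given $Y$ and the cut-off, the stage outputs a $(k/2)$-sample of a function $g'$. With probability at least $1-1/k$, this function is $(k/2,\ (1+3/k)N,\ \sigma-6/k)$-good. The stage makes $O(k\tau e^{-k/100}N)$ probes in expectation.*

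*Proof.* Let $g'(x)$ be the probability that a test at $x$ passes. The second batch is drawn independently, and passing tests are live. This gives the first claim. We check the three conditions.

(i) The positive tests of the first batch form a Poisson process, with no ties because of the tags. Let $\Lambda$ be its total intensity. Mapping each test to the intensity lying above it gives a unit-rate Poisson process on $[0,\Lambda]$. Hence
$$\rho_{k/2}\|g'\|_1=\min(\Gamma,\Lambda),$$
where $\Gamma$ is a sum of $\lceil(1+1/k)\rho_{k/2}N\rceil$ independent unit exponentials.

By Lemma 4(a), $\rho_{k/2}N\ge e^{k/8}$. By Chebyshev's inequality, $N\le\Gamma/\rho_{k/2}\le(1+3/k)N$ except with probability $e^{-\Omega(k)}$. This proves (i).

(ii) Let $c$ be the score of the cut-off, or $c=0$ if there is no cut-off. On the event above, either $c=0$ or $\|g'\|_1\ge N$. In both cases $c(\|g'\|_1-\|g\|_1)\ge0$.

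By Lemma 4(b) and Markov's inequality, $\Delta\le N/(12k^2)$ except with probability $e^{-\Omega(k)}$. Lemma 4(c) then gives
$$\langle g',F_{k/2}g'\rangle\ge(\sigma-3/k)N\ge(\sigma-6/k)(1+3/k)N .$$

(iii) A passing test is live, so $g'\le wQY$. The expectation of $wQY$ is $w\nu\,QM^{k/2}g$. The matrix $QM^{k/2}$ is an average of powers $M^j$ with $j\le k$. Therefore
$$\mathbb E\sum_{i=0}^{k}(M^i\,wQY)(L)\le w\nu\,e^{-k}N\le2e^{-0.99k}N .\tag{6}$$
By Markov's inequality, the sum is at most $e^{-k/2}N$ except with probability $e^{-\Omega(k)}$.

Spreading uses at most $\nu N$ walks in expectation. A batch uses at most $\rho_{k/2}w^2\nu N\le\nu N$ walks in expectation. Each walk has at most $k\tau/2$ steps. ∎

**Lemma 6.** *Let $k_0\le k\le K$, and let $Z$ be a $k$-sample of a $(k,N,2^{-43})$-good function. With probability at least $0.9$,* DENSIFY$(Z,k,N)$ *returns a set, using $O(\tau^2N)$ probes and $\tilde O(\tau^2N)$ time. On any input, a set that it returns has volume $\Theta(N)$.*

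*Proof.* Apply Lemma 5 at levels $k,k/2,\dots,2k_0$. The failure probabilities, the losses in $\sigma$ and the relative increases of $N$ each sum to $O(1/k_0)$. The expected cost up to the first failure is $O(\tau N)$.

So with probability at least $0.95$ we reach level $k_0$ within $O(\tau N)$ probes. There we hold a $k_0$-sample $Z$ of a $(k_0,N',2^{-44})$-good function $g$, with $N\le N'\le2N$.

Write $\rho=\rho_{k_0}$ and $f=\min(Z,2)/2$. A Poisson variable $U$ of mean $m$ satisfies $\mathbb E(U-2)_+^2\le\mathbb E[U(U-1)(U-2)]=m^3$. Hence $\mathbb E\|(Z-2f)/\rho\|^2\le\rho N'$. With Lemma 4(a), this gives
$$\mathbb E\|M^{k_0/2}(2f/\rho-g)\|^2\le6e^{-k_0/4}N',\qquad \|M^{k_0/2}g\|\ge2^{-44}e^{-k_0/1000}\sqrt{N'} .$$
By Markov's inequality, with probability at least $0.99$ we have $\|Z\|_1\le N'$ and
$$\|M^{k_0/2}f\|^2\ge\big(2^{-46}\rho\,e^{-k_0/1000}\big)^2N'\ge2e^{-k_0}N' .$$
Lemma 1 now gives both the success of ROUND and the volume bound. ∎

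**The First Sample.** Step 1 of Algorithm 1 takes time $\tilde O(\tau^2e^{3K})=\tilde O(\tau^2\gamma^{3\epsilon/4})$. A set that it returns has volume at most $8e^K\le\gamma$. By Lemma 1 it succeeds as soon as it draws a slow port. So it succeeds with probability at least $0.95$ unless
$$p_i(L)\le e^{-2K}\quad\text{for all }i\le H+2K .\tag{7}$$

Assume (7). For every guess we have $1/\theta\le\gamma^{4\delta}N\le e^{K/100}N$, and therefore
$$\sum_{i=0}^{2K}(M^ip_t/\theta)(L)\le e^{-K}N .\tag{8}$$
So every function $0\le g\le p_t/\theta$ satisfies condition (iii) at level $K$.

In particular, suppose Lemma 3 is applied to a sequence with $q_t\le p_t$. The derivation of (8) used only $t<H$ and $\theta N\ge\gamma^{-4\delta}$, so the resulting $g$ is $(K,N,3\cdot2^{-12})$-good. By Lemma 4(a), $N\ge e^{K/4}$.

**Lemma 7.** *There is a procedure* START$(t,\theta,N)$ *that runs in time $\tilde O(\tau^2N)$ and has the following property. If $v$ is typical and (7) holds, then for some guess its output is within total variation distance $0.02$ of a $K$-sample of a $(K,N,2^{-11})$-good function.*

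*Proof.* Let $q_t=(p_t-\theta_0)_+$. Then $q_{t+1}\le Mq_t$ by convexity, and $q_H(S)\ge\gamma^{-\delta}-\theta_0\gamma=\gamma^{-\delta}/2$. Take $t,\theta,N$ and $g$ from Lemma 3. The support of $q_t$ has at most $1/\theta_0$ ports, so $N\le4\gamma^{1+\delta}$. Hence $(t,\theta,N)$ is a guess.

We first build an estimator for $p_t$. Let $n=t\tau$. Run (1) from $p_0$ for $n$ steps with $\xi=1/((n+1)N)$, in time $\tilde O(\tau^2N)$. Store, node by node, the remainders $r_0=p_0-f_0$ and $r_{i+1}=Pf_i-f_{i+1}$. They lie in $[0,\xi]$, and
$$p_t=f_n+\sum_{i=0}^nP^{n-i}r_i .$$
For a walk $x=x_0,\dots,x_n$, the sum $\sum_ir_i(x_{n-i})$ lies in $[0,1/N]$ and has mean $p_t(x)-f_n(x)$.

Put $\zeta=2^{-15}\theta$. Average this sum over $O(\gamma^{8\delta}\log\gamma)$ walks and add $f_n(x)+\zeta/2$. By Hoeffding's inequality, the result $\hat p$ lies in $[p_t(x),p_t(x)+\zeta]$ except with probability $\gamma^{-3}$.

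START runs $\mathrm{Poi}(\rho_K/\theta)$ walks of $t$ moves from $v$. For each endpoint $x$ it computes a fresh estimate $\hat p$, and it keeps $x$ with probability
$$\chi\big((\hat p-\theta_0)/\theta\big)\cdot\theta/\hat p .$$
This is at most $1$, because the first factor vanishes unless $\hat p>\theta$. The expected total number of walks is $O(\rho_K\gamma^{12\delta}N\log\gamma)=O(N)$.

Aborting at a large multiple of the expected cost, and conditioning each estimate on being accurate, together change the output law by at most $0.02$. With accurate estimates and no abort, the output is a $K$-sample of
$$\tilde g(x)=\mathbb E\big[\chi((\hat p-\theta_0)/\theta)\,p_t(x)/\hat p\big].$$
This function is at most $\min(1,p_t/\theta)$, and it vanishes outside $\{q_t>\theta/2\}$. So it satisfies (i) and (iii). Also $|\tilde g-g|\le2\zeta/\theta=2^{-14}$, so
$$\langle\tilde g,F_K\tilde g\rangle\ge\langle g,F_Kg\rangle-2\|g\|\,\|\tilde g-g\|\ge(3\cdot2^{-12}-2^{-13})N\ge2^{-11}N .\qquad∎$$

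We obtain the first main result.

**Theorem 8.** *Fix $\epsilon\in(0,1]$. Given a node $v$ of any graph and parameters $\gamma\ge1$ and $\phi\in(0,1]$, CDSP either fails in time $\tilde O(\gamma^{1+\epsilon}/\phi^2)$, or returns a set $T$ with*
$$\phi(T)=O(\sqrt{\phi/\epsilon})\quad\text{and}\quad\mu(T)=O(\gamma^{1+\epsilon})\quad\text{in time}\quad\tilde O\big((\mu(T)+\gamma^\epsilon)/\phi^2\big).$$
*Every set $S$ with $\mu(S)\le\gamma$ and $\phi(S)\le\phi$ contains seeds of total volume at least $\mu(S)/2$, from each of which a set is returned with probability at least $2/3$. The constant in the conductance bound is absolute. The other constants depend on $\epsilon$.*

*Proof.* The conductance bound follows from Lemma 1, and step 1 was analyzed above. In step 2, all guesses up to a given $N$ take total time $\tilde O(\tau^2N)$. A set returned at $N$ has volume $\Theta(N)$ by Lemma 6, and $N\le4\gamma^{1+\delta}$. This gives the time and volume bounds.

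Let $v$ be typical; by Lemma 2 such seeds have at least half of the volume. If (7) fails, step 1 succeeds with probability at least $0.95$. If (7) holds, some guess succeeds with probability at least $0.88$, by Lemmas 7 and 6. ∎

**Removing the Loss in Volume.** Densification changes the volume only by a constant factor. The factor $\gamma^\epsilon$ in the volume arises because a level set of $p_t$ may be much larger than $S$. A level set of the walk *killed outside $S$* has volume at most $\gamma$, but we cannot recognize its ports. We therefore draw a pool that contains a sample of it, and try every subset of the pool. All subsets can be evaluated from the same probes.

**Lemma 9.** *Let $\epsilon=1$, let $v$ be typical, and assume (7). There is a procedure that makes $O(\tau\gamma)$ probes and, with probability at least $0.9$, produces a number $N'=O(\gamma)$ and a $(K/2)$-sample of a $(K/2,N',2^{-43})$-good function.*

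*Proof.* All stage parameters refer to level $K$, and $\rho'=\rho_{K/2}$. For each guess with $N\le2\gamma$, do the following.

1. Draw a Poisson sample $Z^*$ of intensity $\rho_Kp_t/\theta$ by walks from $v$. Spread it to $Y^*$, recording which point started each walk.
2. Draw a batch with respect to $Y^*$. From the port of each test in it, make $K/4$ moves followed by a signed walk of level $K/2$, and run a second test at the endpoint. Record the endpoints and weights of all walks.

This uses $O(\nu/\theta)=O(\gamma^{-\delta}N)$ walks in expectation, each of $O(\tau\log\gamma)$ steps. There are $O(\log^3\gamma)$ guesses, so the expected total is $o(\tau\gamma)$ probes.

*Candidates.* Each sub-multiset $Z\subseteq Z^*$ determines the part $Y_Z\subseteq Y^*$ that it generated. Say that a test *passes for $Z$* if its score against $Y_Z$ exceeds $2^{-13}$. Let $g_Z(x)$ be the probability that a test at $x$ does so. Define
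$$m_Z=\|g_Z\|_1,\qquad s_Z=\langle g_Z,F_{K/2}\,g_Z\rangle .$$

Let $\hat m_Z$ be $1/\rho'$ times the number of tests in the batch that pass for $Z$. Let $\hat s_Z$ be $1/\rho'$ times the total weight of the connecting walks for which both tests pass for $Z$. A test that passes for $Z$ is live with respect to $Y^*$, so these estimates are unbiased. They require no further probes.

The procedure selects any guess and any $Z$ with
$$\hat m_Z\le2^{28}N,\qquad \hat s_Z\ge2^{-13}N .\tag{9}$$
It draws a fresh batch and outputs the ports of the tests that pass for $Z$. This is a $(K/2)$-sample of $g_Z$. It sets $N'=2^{29}N$.

*All estimates are accurate.* Condition on step 1. Then $\rho'\hat m_Z$ is a Poisson variable. Also $\rho'\hat s_Z/B_{K/2}$ is a difference of two Poisson variables, each of mean at most $\rho'm_Z$. By the Chernoff bound, both estimates have error at most $2^{-43}\max(N,m_Z)$, except with probability $\exp(-\Omega(e^{-K/8-K/500}N))$.

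By Markov's inequality, $|Z^*|\le\gamma^{5\delta}\rho_KN\le e^{-0.24K}N$ except with probability $\gamma^{-\delta}$. Since $N\ge e^{K/4}$, we can take a union bound over all $2^{|Z^*|}$ subsets and all guesses. So with probability $1-o(1)$, every estimate is this accurate.

*Every selected candidate is good.* With accurate estimates, (9) implies $m_Z\le N'$ and $s_Z\ge2^{-14}N=2^{-43}N'$. These are conditions (i) and (ii).

For (iii), note that $g_Z\le wQY^*$ for every $Z$. By (8), the bound (6) holds with $Y^*$ in place of $Y$. So with probability $1-o(1)$, condition (iii) holds for all guesses and all $Z$.

*Some candidate is selected.* Apply Lemma 3 to $q_0=p_0$ and $q_{t+1}=\mathbf 1_S\cdot Mq_t$. Its hypothesis holds because $v$ is typical. Since $q_t$ is supported in $S$, we get a guess with $N\le2\gamma$ and a $(K,N,2^{-11})$-good function $g\le p_t/\theta$.

For the analysis, keep each point $x$ of $Z^*$ independently with probability $\theta g(x)/p_t(x)$. The result $Z$ is a $K$-sample of $g$, and $Y_Z$ has the law of its spread. By Lemma 4(b), $\Delta=o(N)$ with probability $1-o(1)$.

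In that case $\sum_x\mathbb E[h(x)^2\mid Y_Z]\le2N$, so $m_Z\le2^{27}N$ by Markov's inequality. Lemma 4(c) with $c=2^{-13}$ gives
$$s_Z\ge2^{-11}N-2^{-12}N-o(N).$$
Hence accurate estimates for this $Z$ satisfy (9). ∎

This gives the second main result.

**Theorem 10.** *There is a randomized algorithm that, given a node $v$ of any graph and parameters $\gamma\ge1$ and $\phi\in(0,1]$, makes $O(\gamma/\phi^2)$ probes and either fails or returns a set $T$ with*
$$\phi(T)=O(\sqrt\phi)\qquad\text{and}\qquad\mu(T)=O(\gamma).$$
*Every set $S$ with $\mu(S)\le\gamma$ and $\phi(S)\le\phi$ contains seeds of total volume at least $\mu(S)/2$, from each of which a set is returned with probability at least $2/3$. All constants are absolute. The local computation takes time $\exp(O(\gamma^{1-c}))\,\mathrm{poly}(1/\phi)$ for a constant $c>0$.*

*Proof.* Take $\epsilon=1$. Run step 1 of Algorithm 1, which makes $O(\tau^2\gamma)$ probes. If it finds nothing, run the procedure of Lemma 9, discarding any pool with more than $e^{-0.24K}N$ points. Then run DENSIFY once, at level $K/2$ with parameter $N'$.

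The bounds on probes, volume and conductance follow from Lemmas 1, 6 and 9. The computation is dominated by the enumeration of subsets. For a typical seed, the success probability is at least $0.95$ if (7) fails, and at least $0.8$ if (7) holds. ∎

When the graph consists of well-connected blocks, the output respects them. Suppose $V$ is partitioned into blocks $C_i$, and every $A\subseteq C_i$ with $\mu(A)\le\mu(C_i)/2$ sends at least $\eta\,\mu(A)$ edges to $C_i\setminus A$. Counting the edges that leave $T$ inside each block gives
$$\sum_i\min\{\mu(T\cap C_i),\ \mu(C_i\setminus T)\}\le\phi(T)\,\mu(T)/\eta .$$
So the set $T$ of Theorem 10 is a union of blocks, up to an $O(\sqrt\phi/\eta)$ fraction of its volume.

### B. Complexity in the CONGEST Model

The seed can run the algorithm of Theorem 10 itself and use the network to answer its probes. The walks from the seed have $O(\tau\log\gamma)$ steps. A stage of level $k$ goes $O(k\tau)$ steps further, and the levels halve. So every probed node is joined to the seed by a known path of length $\ell=O(\phi^{-1}\log\gamma)$. Sending a request together with its path, and returning the answer, takes $O(\ell^2)$ messages.

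**Corollary 11.** *In the CONGEST model, a seed can obtain the guarantees of Theorem 10 with $\tilde O(\gamma/\phi^4)$ messages, and at most as many rounds, whatever the size of the network.*

## IV. Conclusion

We showed that, from a typical seed in a set of volume $\gamma$ and conductance $\phi$, reading $O(\gamma/\phi^2)$ entries of any graph suffices to find a set of volume $O(\gamma)$ and conductance $O(\sqrt\phi)$. With efficient computation, conductance $O(\sqrt{\phi/\epsilon})$ and volume $O(\gamma^{1+\epsilon})$ are achieved in time $\tilde O((\mu(T)+\gamma^\epsilon)/\phi^2)$. The leak of a random walk therefore does not force a choice between a logarithmic loss in conductance and superlinear exploration.

Three questions remain open. Can the additive term $\gamma^\epsilon$ be removed, so that very small outputs are also found in nearly linear time? Can linearly many probes give conductance $O(\phi)$? Can the message bound of Corollary 11 be combined with the polylogarithmic round complexity of [8]?
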